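\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\En{\mathcal{E}}
\def\ent{\mathsf{h}}

\title{Frictionless Hamiltonian Descent with Nested Resets\\ for Private Nonsmooth Nonconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We equip Frictionless Hamiltonian Descent with several velocities, which are reset to Gaussian values on nested time scales. The result is a differentially private method for losses that are Lipschitz but need not be smooth or convex. It evaluates one gradient per sample and finds an $(\alpha,\beta)$-Goldstein stationary point in dimension $d$, under $(\varepsilon,\delta)$-privacy, from
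$\tilde O\big(\frac{1}{\alpha\beta^3}+\frac{\sqrt d}{\varepsilon\alpha\beta^2}\big)$
samples. Each term improves the best known single-pass bound by a factor $\sqrt d$, and the first term is the optimal rate without privacy. In high dimension and for $\beta\lesssim\alpha$, we prove a lower bound that matches both terms up to logarithmic factors. It holds for every method that evaluates one gradient per sample and whose whole trajectory satisfies concentrated differential privacy on adaptive streams.
\end{abstract}

\section{Introduction}

A particle that moves without friction obeys two conservation laws: its energy is constant, and its flow preserves volume in phase space. Hamiltonian Monte Carlo (HMC) relies on both \citep{Duane87,Neal11}. \citet{Wang24} built an optimization method on the first law. This method, Frictionless Hamiltonian Descent (Frictionless-HD), runs the flow from rest and then discards the kinetic energy. That paper proves an accelerated rate for quadratic objectives. It closes by asking how to simulate the flow for general functions, and whether ideas from HMC can lead to new optimization methods. In this work we put the second law to use, on a problem where injecting noise is compulsory.

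The problem is to optimize $F(x):=\E_z f(x;z)$ over $\reals^d$, under differential privacy, from independent samples $z_1,\dots,z_n$. We assume only that every loss $f(\cdot;z)$ is $G$-Lipschitz and that $F(0)-\inf F\le\Delta$. We access the losses through a measurable map $g(x;z)$ with $\|g\|\le G$ that equals $\nabla f(x;z)$ wherever this gradient exists. By the theorems of Rademacher and Fubini, $\E_z g(x;z)=\nabla F(x)$ for almost every $x$. Following \citet{Goldstein77} and \citet{ZLJSJ20}, we call $x$ \emph{$(\alpha,\beta)$-stationary} if some convex combination of Clarke subgradients of $F$, taken at points within distance $\alpha$ of $x$, has norm at most $\beta$.

We give the particle $J$ velocities $v=(v^{(0)},\dots,v^{(J-1)})$ and the energy $H(x,v):=F(x)+\frac12\sum_j\|v^{(j)}\|^2$. For smooth $F$, the dynamics
\begin{equation}\label{flow}
\frac{dx}{dt}=\sum_{j=0}^{J-1}v^{(j)}\quad\text{and}\quad\frac{dv^{(j)}}{dt}=-\nabla F(x)
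\end{equation}
conserves both $H$ and volume. \emph{Nested Frictionless Hamiltonian Descent} (Algorithm~\ref{alg}) discretizes \eqref{flow} and resets each velocity twice as often as the previous one. If we keep only $v^{(0)}$ and set the temperature $\theta$ to zero, we get a discretization of Frictionless-HD.

\begin{algorithm}[t]
\caption{\textsc{Nested Frictionless Hamiltonian Descent (Nested-HD)}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of velocities $J$, epoch length $m=2^{J-1}$, number of epochs $K$, mean integration time $\eta>0$, temperature $\theta>0$, and $n=Km$ samples.
\STATE Draw $x_0\sim\mathcal N(0,\eta^2\theta I_d)$.
\FOR{$t=1$ to $n$}
\STATE \emph{Reset:} for each $j$ such that $m/2^j$ divides $t-1$, draw $v^{(j)}\sim\mathcal N(0,\theta I_d)$.
\STATE \emph{Drift:} draw $s_t\sim\mathrm{Exp}(1)$, and set $w_t=\sum_jv^{(j)}$ and $x_t=x_{t-1}+\eta s_tw_t$.
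\STATE \emph{Kick:} set $g_t=g(x_t;z_t)$, and $v^{(j)}\gets v^{(j)}-\eta g_t$ for every $j$.
\ENDFOR
\STATE \textbf{Output:} $\hat x=x_{km}$, where $k$ is uniform on $\{1,\dots,K\}$.
\end{algorithmic}
\end{algorithm}

The exponentially distributed step is an idea of \citet{ZC24}. Here it makes the discrete dynamics nearly conservative without any smoothness.

\begin{lemma}\label{lem:conserve}
The drift and the kick of one step together increase $\E H$ by at most $\frac12J\eta^2G^2$.
\end{lemma}
\begin{proof}
Every Lipschitz $\phi:[0,\infty)\to\reals$ satisfies $\E\phi(s_t)-\phi(0)=\int_0^\infty\phi'(s)e^{-s}ds=\E\phi'(s_t)$. We apply this to $\phi(s)=F(x_{t-1}+\eta sw_t)$. The last velocity is a fresh Gaussian at every step, so $x_t$ has a density. Hence
\[
\E[F(x_t)-F(x_{t-1})]=\eta\,\E\langle\nabla F(x_t),w_t\rangle=\eta\,\E\langle g_t,w_t\rangle .
\]
The kick changes the kinetic energy by $-\eta\langle g_t,w_t\rangle+\frac12J\eta^2\|g_t\|^2$. Adding the two changes proves the claim.
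\end{proof}

The Gaussian resets are the only source of privacy. They also inject energy, about $nd\theta$ in total, which is far too much for an analysis based on Lemma~\ref{lem:conserve} alone. Conservation of volume resolves this difficulty. Entropy cannot decrease between resets, so the free energy of the particle behaves as the objective value does in Frictionless-HD: \emph{every reset decreases it}. We will see that the total effect of the noise on the free energy is only $d\theta$ times a logarithm.

Table~\ref{table} compares the outcome with earlier bounds. Without privacy, the optimal number of stochastic gradients is of order $G^2\Delta/(\alpha\beta^3)$ \citep{CMO23}. Every earlier private single-pass bound multiplies this number by at least $\sqrt d$. In our bound the cost of privacy is additive, and up to logarithms it disappears when $d\lesssim\varepsilon^2G^2/\beta^2$.

\begin{table}[h]
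\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Single-pass method & Number of samples\\ \hline
\citet{CMO23} with noisy minibatches of size $\sqrt d/\varepsilon$ & $\sqrt d/(\varepsilon\alpha\beta^3)$\\
\citet{ZTC24}, using function values only & $d/(\alpha\beta^3)+d^{3/2}/(\varepsilon\alpha\beta^2)$\\
\citet{KLT24} & $\sqrt d/(\alpha\beta^3)+d/(\varepsilon\alpha\beta^2)$\\
Nested-HD (Theorem~\ref{thm:upper}) & $1/(\alpha\beta^3)+\sqrt d/(\varepsilon\alpha\beta^2)$\\ \hline
\end{tabular}
\caption{Samples that suffice for $(\varepsilon,\delta)$-privacy when $G=\Delta=1$ and $\varepsilon\le1$. Logarithmic factors are omitted.}\label{table}
\end{table}

This paper has two main results.
\begin{itemize}
\item We prove that the entire trajectory of Nested-HD is private, and that the method finds an $(\alpha,\beta)$-stationary point at the rate in Table~\ref{table} (Theorem~\ref{thm:upper}). Each sample costs one gradient evaluation and $O(d\log n)$ arithmetic operations.
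\item We prove that both terms of this rate are necessary, up to logarithms, for private first-order methods in the sense of Definition~\ref{def} (Theorem~\ref{thm:lower}). The lower bound holds in high dimension whenever $\alpha\beta\lesssim\Delta\lesssim\alpha G^2/\beta$.
\end{itemize}

\noindent\textbf{Further related work.}
\citet{FW25} and \citet{WSF26} extend Frictionless-HD to smooth convex functions and match the rates of Nesterov's method. \citet{DJ21} observe that the time-averaged gradient along a frictionless flow is small, and our certificate of stationarity is such an average. Several velocities with different memories appear in aggregated momentum \citep{LSZG19}. Correlated noise that leaves a Gibbs measure invariant is the principle behind colored-noise thermostats \citep{CBP09}.

The closest results are those of \citet{ZTC24} and \citet{KLT24}, which combine randomized smoothing with variance reduction. The latter paper also gives a multi-pass algorithm, whose sample bound is incomparable with ours. Our privacy proof identifies the nested resets with a weighted form of tree aggregation \citep{DNPR10,CSS11}. This mechanism is also used in those two papers and in DP-FTRL \citep{KMS21}.

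Our lower bound builds on the chain constructions of \citet{CDHS20} and \citet{ACD23}. It also uses the idea of bounding the score of a private output \citep{BCO20,CWZ23}, and the passage from Fisher information to mutual information through a logarithmic Sobolev inequality \citep{ALPC19}. \citet{MN25} study the gradient complexity of convex problems in a related model.

\section{Theoretical analysis of Nested Frictionless Hamiltonian Descent for Lipschitz problems}

We begin with the notion of privacy. A \emph{source} is a sequence of measurable maps $\gamma_t:(\reals^d)^t\to\reals^d$, $t=1,\dots,n$, with $\|\gamma_t\|\le G$. A \emph{first-order method} chooses $x_t$ from $g_1,\dots,g_{t-1}$ and its own randomness, and then receives $g_t=\gamma_t(x_1,\dots,x_t)$. After $n$ steps it outputs a point $\hat x$. We write $D_q$ for the R\'enyi divergence of order $q$.

\begin{definition}\label{def}
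A first-order method is \emph{$\rho$-private} if, for any two sources that differ at a single index $t$, the corresponding laws $P,P'$ of $(x_1,\dots,x_n,\hat x)$ satisfy $D_q(P\|P')\le q\rho$ for all $q>1$.
\end{definition}

This is zero-concentrated differential privacy \citep{BS16} for adaptive streams \citep{DMR22}. Single-pass noisy SGD, DP-FTRL and Gaussian matrix mechanisms all have guarantees of this form. A data set defines the source $\gamma_t=g(x_t;z_t)$, so a $\rho$-private method is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$ \citep{BS16}. For $\varepsilon\le1$ and $\delta\le\frac12$, it therefore suffices to take $\rho=\varepsilon^2/(9\log(1/\delta))$.

The resets of $v^{(j)}$ cut $\{1,\dots,n\}$ into $K2^j$ intervals of length $m/2^j$, which we call the \emph{blocks of level $j$}. The blocks of level $0$ are the epochs. We write $I_j(t)$ for the block of level $j$ that contains $t$. For a block $I$ of level $j$, let $\xi_I$ be the value drawn for $v^{(j)}$ at the start of $I$, and define
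\[
S_I:=\eta\sum_{t\in I}g_t\quad\text{and}\quad u_I:=\xi_I-S_I .
\]
Thus $u_I$ is the velocity that is discarded at the end of $I$. If $I$ is the second half of a block of level $j-1$, let $I^-$ be the first half. Otherwise let $I^-=\emptyset$, with $S_\emptyset=0$.

\begin{lemma}\label{lem:tree}
For a block $I$ of level $j$, let $Z_I:=\xi_I-jS_{I^-}$. Then $w_t=\sum_{j=0}^{J-1}Z_{I_j(t)}$ for every $t$.
\end{lemma}
\begin{proof}
Since $I_{J-1}(t)=\{t\}$, the steps of $I_j(t)$ that precede $t$ form the disjoint union of the sets $I_i(t)^-$ over $i>j$. So during the drift of step $t$ we have $v^{(j)}=\xi_{I_j(t)}-\sum_{i>j}S_{I_i(t)^-}$. In the sum over $j$, the term $S_{I_i(t)^-}$ appears $i$ times.
\end{proof}

\begin{lemma}\label{lem:privacy}
If $J^3\eta^2G^2\le\rho\theta$, then Nested-HD is $\rho$-private.
\end{lemma}
\begin{proof}
We condition on $x_0$, on $s_1,\dots,s_n$ and on the output index, none of which depends on the source. List the vectors $Z_I$ in the order in which their blocks start. By Lemma~\ref{lem:tree}, $x_t$ is a function of those $Z_I$ whose blocks start by time $t$, and this function does not depend on the source. It is therefore enough to bound the divergence between the two laws of the list.

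For a fixed source, $S_{I^-}$ is determined by the entries that precede $Z_I$. Given these entries, $Z_I$ has the law $\mathcal N(-jS_{I^-},\theta I_d)$. Suppose that two sources differ only at the index $t$. Then the two conditional means agree unless $t\in I^-$. This happens for at most one block of each level $j$, and there the means differ by at most $2j\eta G$. Two Gaussians with covariance $\theta I_d$ and means at distance $a$ have $D_q=qa^2/(2\theta)$. Uniform bounds on the conditional divergences add up, so the total is at most $q\sum_{j<J}2j^2\eta^2G^2/\theta\le q\rho$.
\end{proof}

We turn to accuracy, and from now on in this section the samples are independent and identically distributed. We write $\En:=d\theta$ and $\|X\|_{L^2}:=(\E\|X\|^2)^{1/2}$, and we let $\ent(X)$ be the differential entropy of $X$. Recall that for $X\in\reals^d$,
\begin{equation}\label{maxent}
\ent(X)\le\frac d2\log\frac{2\pi e\|X\|_{L^2}^2}{d},
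\end{equation}
with equality for centered isotropic Gaussians. The next lemma replaces the descent property of Frictionless-HD.

\begin{lemma}\label{lem:free}
Summing over the blocks of all levels, we have
\[
\frac12\sum_I\big(\|u_I\|_{L^2}-\sqrt{\En}\big)^2\le B:=\E[F(x_0)-F(x_n)]+\theta\big(\ent(x_n)-\ent(x_0)\big)+\frac12nJ\eta^2G^2 .
\]
\end{lemma}
\begin{proof}
We follow the free energy $\mathcal F:=\E H(x,v)-\theta\,\ent(x,v)$ of the state. All second moments are finite, so all entropies are bounded above. The estimates below show inductively that they are also bounded below.

Fix $(s_t,z_t)$, which is independent of the state before the drift. The drift translates $x$ by a function of $v$, and the kick translates $v$ by a function of $x$. Both maps are measurable bijections that preserve Lebesgue measure, so they preserve entropy. Averaging over $(s_t,z_t)$ can only increase the entropy, by concavity. By Lemma~\ref{lem:conserve}, a drift and a kick thus increase $\mathcal F$ by at most $\frac12J\eta^2G^2$.

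Next consider the reset that discards $u_I$, and put $a:=\|u_I\|_{L^2}/\sqrt{\En}$. This reset decreases $\E H$ by $\frac{\En}{2}(a^2-1)$. Let $X$ denote the rest of the state. The entropy is at most $\ent(X)+\ent(u_I)$ before the reset, and it equals $\ent(X)+\frac d2\log(2\pi e\theta)$ afterwards. By \eqref{maxent}, it increases by at least $-d\log a$. Since $\log a\le a-1$, the reset decreases $\mathcal F$ by at least
\[
\frac{\En}{2}\big(a^2-1-2\log a\big)\ge\frac{\En}{2}(a-1)^2=\frac12\big(\|u_I\|_{L^2}-\sqrt{\En}\big)^2 .
\]
We treat simultaneous resets one at a time.

We add these inequalities, starting just after the resets of step $1$ and ending after an extra reset of all velocities following step $n$. At both ends the velocities are Gaussian with covariance $\theta I$ and independent of the position, so their contributions to $\mathcal F$ cancel. What remains is the claim.
\end{proof}

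Let $\hat I$ be the epoch that ends at the output. We denote its path length and its average gradient by
\[
\ell:=\sum_{t\in\hat I}\|x_t-x_{t-1}\|\quad\text{and}\quad\bar g:=\frac1m\sum_{t\in\hat I}\nabla F(x_t).
\]
If $\ell\le\alpha$ and $\|\bar g\|\le\beta$, then $\hat x$ is $(\alpha,\beta)$-stationary.

\begin{lemma}\label{lem:epoch}
Suppose that $J\ge2$, $\Delta\le KJ^2\En$ and $m\eta^2G^2\le J\En$. Then
\[
\E\,\ell\le6J^2m\eta\sqrt{\En}\quad\text{and}\quad\E\|\bar g\|\le\frac{6J\sqrt{\En}}{m\eta}+\frac G{\sqrt m}.
\]
\end{lemma}
\begin{proof}
We first bound $B$. Since $J\le m$, we have $\eta G\le\sqrt{\En}$. Hence $\E[F(x_0)-F(x_n)]\le\Delta+G\eta\sqrt{\En}\le\Delta+\En$. Every velocity has $L^2$ norm at most $\sqrt{\En}+m\eta G\le2m\sqrt{\En}$, and $\E s_t^2=2$. So
\[
\|x_n\|_{L^2}\le(1+2\sqrt2\,nJm)\,\eta\sqrt{\En}\le KJ4^J\|x_0\|_{L^2}.
\]
By \eqref{maxent}, $\theta(\ent(x_n)-\ent(x_0))\le\En\log(KJ4^J)\le\En(K-1+2J)$. Altogether,
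\[
B\le\Delta+(K+2J)\En+\tfrac12KJ^2\En\le4KJ^2\En .
\]

Let $a_I:=\big|\|u_I\|_{L^2}-\sqrt{\En}\big|$, so that $\|S_I\|_{L^2}=\|\xi_I-u_I\|_{L^2}\le2\sqrt{\En}+a_I$. Over the $K2^j$ blocks of level $j$, let $A_j$ be the sum of $a_I^2$, and let $b_j^2$ be the average of $\E\|S_I\|^2$. Minkowski's inequality gives $b_j\le2\sqrt{\En}+\sqrt{A_j/(K2^j)}$, and Lemma~\ref{lem:free} gives $\sum_jA_j\le2B$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{impulse}
\sum_{j=0}^{J-1}b_j\le2J\sqrt{\En}+2\sqrt{B/K}\le6J\sqrt{\En}.
\end{equation}

We have $\frac1n\sum_t\E\|S_{I_j(t)^-}\|^2\le b_j^2$. Lemma~\ref{lem:tree} and \eqref{impulse} then yield
\[
\frac1n\sum_{t=1}^n\E\|w_t\|\le\sqrt{J\En}+\sum_jj\,b_j\le6J^2\sqrt{\En}.
\]
As $\E\|x_t-x_{t-1}\|=\eta\,\E\|w_t\|$, this proves the bound on $\E\,\ell$. Finally,
\[
\bar g=\frac{S_{\hat I}}{m\eta}-\frac1m\sum_{t\in\hat I}\big(g_t-\nabla F(x_t)\big).
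\]
The first term has expected norm at most $b_0/(m\eta)$, which we bound by \eqref{impulse}. Given $\hat I$, the second term is an average of $m$ martingale differences whose second moments are at most $G^2$. Its expected norm is thus at most $G/\sqrt m$.
\end{proof}

It remains to choose the parameters.

\begin{theorem}\label{thm:upper}
Let $\alpha,\rho>0$, $0<\beta\le G$ and $\Delta\ge\alpha\beta$. Let $J$ be the least positive integer such that
\begin{equation}\label{choice}
m=2^{J-1}\ge\max\Big\{\frac{72^2JG^2}{\beta^2},\ \frac{72J^{5/2}G\sqrt d}{\beta\sqrt\rho}\Big\},
\end{equation}
and set
\[
K=\Big\lceil\frac{2592J\Delta}{\alpha\beta}\Big\rceil,\qquad\theta=\frac{\alpha\beta}{2592J^3d},\qquad\eta=\frac1m\sqrt{\frac{2\alpha}{J\beta}} .
\]
Then Nested-HD (Algorithm~\ref{alg}) is $\rho$-private, and its output is $(\alpha,\beta)$-stationary with probability at least $2/3$. The number of samples, which is also the number of gradient evaluations, is
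\[
n=O\Big(J^2\,\frac{G^2\Delta}{\alpha\beta^3}+J^{7/2}\,\frac{G\Delta\sqrt d}{\alpha\beta^2\sqrt\rho}\Big),
\qquad\text{where }J=O\Big(\log\Big(2+\frac G\beta+\frac d\rho\Big)\Big).
\]
\end{theorem}
\begin{proof}
The parameters satisfy
\[
m\eta\sqrt{\En}=\frac{\alpha}{36J^2},\qquad\frac{\sqrt{\En}}{m\eta}=\frac\beta{72J},\qquad KJ^2\En\ge\Delta .
\]
By the second identity and \eqref{choice},
\[
\frac{m\eta^2G^2}{\En}=\frac{(72JG)^2}{m\beta^2}\le J
\quad\text{and}\quad
\frac{J^3\eta^2G^2}{\theta}=\frac{J^3d\,(72JG)^2}{m^2\beta^2}\le\rho .
\]
Also, \eqref{choice} implies $J\ge2$ and $G/\sqrt m\le\beta/12$. Lemma~\ref{lem:privacy} now gives privacy, and Lemma~\ref{lem:epoch} gives $\E\,\ell\le\alpha/6$ and $\E\|\bar g\|\le\beta/6$. By Markov's inequality, with probability at least $2/3$ we have both $\ell\le\alpha$ and $\|\bar g\|\le\beta$. Since $J$ is minimal, $m$ is at most twice the right side of \eqref{choice}. The bound on $n=Km$ follows.
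\end{proof}

The output comes with a certificate that can be tested, so the failure probability is easy to reduce.

\begin{corollary}
For $p\in(0,\frac12)$, a $\rho$-private method finds an $(\alpha,2\beta)$-stationary point with probability at least $1-p$ from $O(n\log^2(1/p))$ samples, where $n$ is as in Theorem~\ref{thm:upper}.
\end{corollary}
\begin{proof}
Run Nested-HD $r=\lceil\log_3(2/p)\rceil$ times on disjoint samples. With probability at least $1-p/2$, some run has $\ell\le\alpha$ and $\|\bar g\|\le\beta$. For each run, take $m'=\lceil Cm\log(2r/p)\rceil$ fresh samples, and evaluate the gradient of each at an independent uniformly chosen iterate of the selected epoch. Release the norm of the average of these gradients plus $\mathcal N(0,2G^2/(\rho m'^2))$ noise. If the constant $C$ is large, the bounded differences inequality and the Gaussian tail bound show that, with probability at least $1-p/2$, every estimate is within $\beta/2$ of the corresponding $\|\bar g\|$. Among the runs with $\ell\le\alpha$, select the one with the smallest estimate and return its output. If there is no such run, return $0$. Every sample enters only one of the $\rho$-private computations above.
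\end{proof}

\section{A matching lower bound for private first-order methods}

In this section we construct an objective that forces any private first-order method to estimate about $\Delta/(\alpha\beta)$ unit vectors, one after another. In the usual chain constructions, the next direction becomes visible once a query has a constant inner product with the current one. A query of large norm achieves this from a poor estimate. We therefore add a gate, which withholds the next direction until the query is also within a constant distance of the span of the earlier ones. Throughout, $C$ and $c$ denote positive absolute constants.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,\frac18]$ and $0$ on $[\frac14,\infty)$. Fix a smooth nondecreasing function $\Phi$ that vanishes on $(-\infty,-2]$, is constant on $[2,\infty)$, and has $\Phi'\ge2$ on $[-1,1]$. Split it as $\Phi=\Psi+\kappa$, where $\kappa(y):=\chi(y/2)\Phi(y)$. Both parts are nonnegative, $\Psi$ vanishes for $y\le\frac14$, and $\kappa$ vanishes for $y\ge\frac12$.

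Let $e_1,\dots,e_N$ be orthonormal, and write $y_j:=\langle e_j,x\rangle$. For $k\le N$ and a constant $M\ge1$, define
\begin{align*}
r_k(x)&:=x-\sum_{j\le k}\Psi'(y_j)e_j,\\
T_k(x)&:=\sum_{j\le k}\chi\Big(\sum_{i<j}(1-y_i)_+^2\Big)\kappa(y_j),\\
V_k(x)&:=\sum_{j\le k}\Psi(y_j)+\chi\Big(\frac{\|r_k(x)\|^2}{M^2}\Big)T_k(x).
\end{align*}
The factor in front of $T_k$ is the gate. Let $\Pi$ be the projection onto the ball of radius $R:=C_1\sqrt N$ around the origin, and let $\omega\ge0$ be the Huber function with $\omega(0)=0$ and $\nabla\omega=\Pi$. We set
\[
F_k(x):=\omega(x)-V_k(\Pi x),\qquad\text{so that}\qquad\nabla F_k(x)=\Pi x-D\Pi(x)\nabla V_k(\Pi x).
\]
On the sphere $\|x\|=R$ we take the last formula, with $D\Pi=I_d$, as the definition of $\nabla F_k$. We say that $x$ \emph{opens gate $k$} if
\[
\langle e_k,\Pi x\rangle>\tfrac12\quad\text{and}\quad\mathrm{dist}\big(\Pi x,\mathrm{span}(e_1,\dots,e_{k-1})\big)\le2M .
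\]

\begin{lemma}\label{lem:hard}
There are positive absolute constants $M,C_1,\alpha_0$ for which the following hold.
\begin{itemize}
\item[(a)] $F_N$ is $2R$-Lipschitz, and $F_N(0)-\inf F_N\le CN$.
\item[(b)] If $\langle e_N,\Pi x\rangle<1$, then $x$ is not $(\alpha_0,\frac12)$-stationary for $F_N$.
\item[(c)] Let $k<N$. If $x$ does not open gate $k$, and $\langle e_j,\Pi x\rangle<\frac14$ for all $j>k$, then $\nabla F_N(x)=\nabla F_k(x)$.
\item[(d)] Fix $x$ and $e_1,\dots,e_{k-1}$. The map $e_k\mapsto\nabla F_k(x)$ is smooth on the unit sphere of $\{e_1,\dots,e_{k-1}\}^\perp$. Its differential is the sum of a map of operator norm at most $C$ and a map of Frobenius norm at most $CR$.
\end{itemize}
\end{lemma}
\begin{proof}
If the $j$th term of $T_k$ is positive, then $y_j<\frac12$ and $y_i>\frac12$ for all $i<j$. So at each point at most one term is positive. Each term is nonnegative and $C^{1,1}$, and its value and first two derivatives are bounded by $C$. Hence the same bounds hold for $T_k$. By orthonormality, $\|Dr_k\|_{\mathrm{op}}\le C$ and
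\begin{equation}\label{residual}
\|r_k(x)\|^2=\|x\|^2+\sum_{j\le k}\lambda(y_j),\qquad\lambda(y):=\Psi'(y)^2-2y\Psi'(y).
\end{equation}
The function $\lambda$ is smooth and compactly supported. Thus $\|r_k\|^2$ has a bounded Hessian, and its gradient has norm at most $C\|r_k\|$. It follows that the gated term of $V_k$ has gradient norm at most a constant $C_0$ that does not depend on $M\ge1$, and that $\nabla V_k$ is $C$-Lipschitz. We choose $M\ge\max\{3(C_0+1),\sup|\Psi'|\}$. Since $\|\nabla V_k\|\le\sqrt N\sup|\Psi'|+C_0$, we can choose $C_1$ so that $R\ge8$ and $\|\nabla V_k\|\le R/4$. Together with $0\le V_N\le N\sup\Phi$, this proves (a).

For (b), first let $\|x\|\le R/2$. We claim that $\|\nabla F_N(x)\|\ge1$. If $\|r_N(x)\|\ge M/3$, then $\|\nabla F_N(x)\|\ge\|r_N(x)\|-C_0\ge1$. Otherwise the gate equals $1$ near $x$. Let $i$ be the first index with $y_i<1$. The $i$th term of $T_N$ then equals $\kappa(y_i)$. The earlier terms do not depend on $y_i$, and the later terms are nondecreasing in $y_i$. Therefore
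\[
\langle\nabla F_N(x),e_i\rangle\le y_i-\Psi'(y_i)-\kappa'(y_i)=y_i-\Phi'(y_i)\le-1,
\]
which proves the claim. For a small constant $\alpha_0\le1$, all gradients within distance $\alpha_0$ of $x$ lie within $\frac14$ of $\nabla F_N(x)$. Their convex combinations have norm at least $\frac34$. If instead $\|x\|>R/2$, then all Clarke subgradients within distance $\alpha_0$ of $x$ lie within $1+R/4$ of $\Pi x$. Their convex combinations have norm at least $R/4-1\ge1$.

For (c), note that near $\Pi x$ we have $r_N=r_k$, and $V_N-V_k$ is the product of the gate and the $(k+1)$th term of $T_N$. If this product were positive at $\Pi x$, we would have $y_k>\frac12$ and $\|r_k\|\le M$ there. The distance from $\Pi x$ to $\mathrm{span}(e_1,\dots,e_{k-1})$ would be at most $\|r_k\|+|\Psi'(y_k)|\le2M$, so $x$ would open gate $k$. Hence the product vanishes at $\Pi x$. Since it is nonnegative, its gradient vanishes there too.

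For (d), identity \eqref{residual} shows that $V_k(x)=U(x,y_k)$ for a function $U(x,y)$ that does not involve $e_k$. Where the gate is nonzero, $\|r_{k-1}(x)\|^2\le M^2+\sup|\lambda|$. So $\partial_yU$, $\partial_y^2U$ and $\partial_y\nabla_xU$ are bounded by $C$. The differential of $\nabla V_k(x)=\nabla_xU+(\partial_yU)e_k$ with respect to $e_k$ is the restriction to the tangent space of
\[
(\partial_yU)\,I_d+\big(\partial_y\nabla_xU+(\partial_y^2U)e_k\big)x^\top .
\]
We evaluate this at $\Pi x$ and multiply by $-D\Pi(x)$, which has operator norm at most $1$.
\end{proof}

The next lemma is the only place where privacy is used.

\begin{lemma}\label{lem:noise}
Let $n\ge2$ and $\rho\le1$, and let $\zeta_1,\dots,\zeta_n$ be independent $\mathcal N(0,I_d)$ vectors. Suppose that the conditional laws of a random variable $Y$, given any two values of $(\zeta_1,\dots,\zeta_n)$ that differ at one index, satisfy $D_q\le q\rho$ for all $q>1$. Then
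\[
\E\max_{t\le n}\big\|\E[\zeta_t\mid Y]\big\|^2\le C\rho\log n .
\]
\end{lemma}
\begin{proof}
Fix $t$. Let $P$ be the law of $(\zeta_t,Y)$, let $Q$ be the product of its marginals, and let $X:=\log\frac{dP}{dQ}$. Since $e^{(q-1)D_q}$ is jointly convex, both $D_q(P\|Q)$ and $D_q(Q\|P)$ are at most $q\rho$. Hence $\E_Qe^{aX}\le e^{\rho a(a-1)}$ for $a\notin[0,1]$, while $\E_Qe^{aX}\le1$ for $a\in[0,1]$. Moreover, $\E_Pe^{aX}=\E_Qe^{(a+1)X}$. So the measure $\nu:=(P+Q)/2$ satisfies $\E_\nu e^{aX}\le e^{\rho(a^2+|a|)}$ for all real $a$. This sub-Gaussian bound and $\rho\le1$ give $\E_\nu|X|^{2p}\le(Cp\rho)^p$ for $p\ge1$.

The squared norm of the mean of any law is at most twice its relative entropy with respect to $\mathcal N(0,I_d)$. Also, $Xe^X-e^X+1=\int_0^Xse^sds\le\frac12X^2(1+e^X)$. Since $P$ and $Q$ have the same $Y$-marginal, we get
\[
\big\|\E[\zeta_t\mid Y]\big\|^2\le2\,\E_Q\big[Xe^X-e^X+1\mid Y\big]\le2\,\E_\nu[X^2\mid Y].
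\]
By Jensen's inequality, the left side has $L^p$ norm at most $Cp\rho$. Its maximum over $t$ therefore has expectation at most $n^{1/p}Cp\rho$. We take $p=\max\{1,\log n\}$.
\end{proof}

We also need two facts about the uniform probability measure on the unit sphere of $\reals^D$. The first is the cap bound $\Pr(\langle e,v\rangle\ge a)\le e^{-Da^2/2}$ for $\|v\|\le1$ and $a>0$ \citep{Ball97}. The second is the logarithmic Sobolev inequality \citep{MW82}: every positive $C^1$ function $\varphi$ satisfies
\begin{equation}\label{lsi}
\int\varphi\log\frac{\varphi}{\int\varphi}\le\frac1{2(D-1)}\int\frac{\|\nabla\varphi\|^2}{\varphi}.
\end{equation}

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. Let $0<\rho\le1$ and $n\ge2$, and suppose that
\[
C\le\frac{\Delta}{\alpha\beta}\le\frac{cG^2}{\beta^2}
\quad\text{and}\quad
d\ge\frac{C\Delta}{\alpha\beta}\Big(\frac1\rho+\log\frac{n\Delta}{\alpha\beta}\Big).
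\]
Suppose that a $\rho$-private first-order method with $n$ samples outputs an $(\alpha,\beta)$-stationary point with probability at least $2/3$, for every distribution of $G$-Lipschitz losses on $\reals^d$ with $F(0)-\inf F\le\Delta$. Then
\[
n\ge c\Big(\frac{G^2\Delta}{\alpha\beta^3}+\frac{G\Delta\sqrt d}{\alpha\beta^2\sqrt{\rho\log n}}\Big).
\]
\end{theorem}
\begin{proof}
Let $\Gamma:=G/(8\beta)$ and $N:=\lfloor c_0\Delta/(\alpha\beta)\rfloor$, where $c_0$ is a small constant. Rescaling the argument and the values of the losses, we may assume that $\alpha=\alpha_0$, $\beta=\frac12$ and $G=4\Gamma$. The hypotheses then give
\[
N\ge2,\qquad F_N(0)-\inf F_N\le\Delta,\qquad\sqrt N\le R\le\Gamma,\qquad d\ge CN\big(1/\rho+\log(nN)\big).
\]

\emph{The instance.} Draw each $e_k$ uniformly from the unit sphere of $\{e_1,\dots,e_{k-1}\}^\perp$. Let $\sigma:=\Gamma/\sqrt d$, and let $\zeta_t$ be independent $\mathcal N(0,I_d)$ vectors. Set $z_t:=\sigma\zeta_t$ if $\|\sigma\zeta_t\|\le2\Gamma$, and $z_t:=0$ otherwise. The losses $f(x;z):=F_N(x)+\langle z,x\rangle$ are $4\Gamma$-Lipschitz, and their mean is $F_N$.

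\emph{The staged run.} We couple the true run with an auxiliary run that uses the same $\zeta_t$ and the same internal randomness. It starts in stage $1$. If it is in stage $k<N$ and the query $x_t$ opens gate $k$, it moves to stage $k+1$. It then answers $x_t$ with $\nabla F_{k'}(x_t)+\sigma\zeta_t$, clipped to norm $G$, where $k'$ is the resulting stage. Let $\tau_k$ be the time at which stage $k$ begins. We put $\tau_1=0$, and $\tau_k=\infty$ if stage $k$ never begins. We also write $x_{n+1}:=\hat x$.

Given $e_1,\dots,e_{k-1}$, the points $x_t$ with $t\le\min\{\tau_k,n+1\}$ are independent of $e_k$. Let $\mathcal G$ be the event that $\langle e_k,\Pi x_t\rangle<\frac14$ for all such pairs $(k,t)$, and that $\|\sigma\zeta_t\|\le2\Gamma$ for all $t$. By the cap bound and Gaussian concentration, $\mathcal G$ fails with probability at most
\[
N(n+1)e^{-d/(64R^2)}+ne^{-d/2}\le\tfrac1{10}.
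\]
On $\mathcal G$, a query that is answered in stage $k<N$ does not open gate $k$. For $t>\tau_k$ this holds by the definition of the stages, and for $t=\tau_k$ it holds because $\langle e_k,\Pi x_t\rangle<\frac14$. By Lemma~\ref{lem:hard}(c), the two runs coincide on $\mathcal G$. If in addition $\tau_N=\infty$, then the output is not stationary, by Lemma~\ref{lem:hard}(b).

\emph{Each stage is long.} For a small constant $c_1$, let
\[
b:=\Big\lfloor c_1\max\Big\{\Gamma^2,\ \Gamma\sqrt{\tfrac{d}{\rho\log n}}\Big\}\Big\rfloor .
\]
The hypotheses make $\Gamma$ large, so $b\ge1$. We claim that
\begin{equation}\label{stage}
\Pr\big(\tau_{k+1}\le\min\{n,\tau_k+b\}\big)\le\tfrac1{20}\qquad\text{for every }k<N .
\end{equation}

To prove this, we condition on $e_1,\dots,e_{k-1}$, and we modify the staged run so that it never leaves stage $k$. Let $Y$ be the list of its queries up to time $\min\{n,\tau_k+b\}$. The event in \eqref{stage} implies that some query in $Y$ opens gate $k$. Let $W$ be the set of times $t\ge1$ with $\tau_k\le t<\min\{n,\tau_k+b\}$. It is determined by $Y$ and has at most $b$ elements.

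Consider the history that produces $Y$, with the unclipped answers $\tilde g_t$. Its likelihood depends on $e_k$ only through the factor
\[
\exp\Big(-\frac1{2\sigma^2}\sum_{t\in W}\|\tilde g_t-\nabla F_k(x_t)\|^2\Big).
\]
Let $L_t$ be the differential in Lemma~\ref{lem:hard}(d) at the point $x_t$. These differentials are uniformly bounded, so we may differentiate under the integral. The likelihood $p(Y\mid e_k)$ thus satisfies
\[
\nabla_{e_k}\log p(Y\mid e_k)=\frac1\sigma\,\E[\Xi\mid Y,e_k],\qquad\text{where }\Xi:=\sum_{t\in W}L_t^\top\zeta_t .
\]
We apply \eqref{lsi} to $\varphi=p(y\mid\cdot)$ and integrate over $y$. Here $2(D-1)=2(d-k)\ge d$ and $d\sigma^2=\Gamma^2$. So the mutual information obeys
\begin{equation}\label{mi}
\mathsf I(e_k;Y)\le\Gamma^{-2}\,\E\big\|\E[\Xi\mid Y,e_k]\big\|^2 .
\end{equation}

We bound the right side in two ways. Given $e_k$, both $L_t$ and the event $t\in W$ are determined before $\zeta_t$ is used. Hence $\Xi$ is a sum of martingale differences, and $\E\|\Xi\|^2\le Cb(d+N)$. For the second bound, we split $L_t$ as in Lemma~\ref{lem:hard}(d). By the same martingale argument, the parts of Frobenius norm at most $CR$ give a sum with second moment at most $CbN$. The parts of operator norm at most $C$ are functions of $(Y,e_k)$, so they contribute at most $Cb\max_t\|\E[\zeta_t\mid Y,e_k]\|$ to the norm of $\E[\Xi\mid Y,e_k]$. For fixed $e_k$ and $\zeta_1,\dots,\zeta_n$, the modified run is generated by a source, and $\zeta_t$ enters only its $t$th map. Since the method is $\rho$-private, Lemma~\ref{lem:noise} applies conditionally on $e_k$. Substituting both bounds into \eqref{mi}, we obtain
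\[
\mathsf I(e_k;Y)\le\frac C{\Gamma^2}\min\big\{b(d+N),\ b^2\rho\log n+bN\big\}\le Cc_1d .
\]
The last step uses the definition of $b$, together with $N\le d$ and $N\le\Gamma\sqrt{d\rho}$.

If $e_k$ were independent of $Y$, then by the cap bound some query in $Y$ would open gate $k$ with probability at most $ne^{-d/(64M^2)}\le e^{-c_2d}$, where $c_2:=1/(128M^2)$. By the data processing inequality for relative entropy, the actual probability is at most $(\mathsf I(e_k;Y)+\log2)/(c_2d)$. This is at most $\frac1{20}$ when $c_1$ is small and $d$ is large, which proves \eqref{stage}.

\emph{Counting the stages.} Suppose that $n\le(N-1)b/2$. If $\tau_N\le n$, then at least half of the $N-1$ events in \eqref{stage} occur. By Markov's inequality, this has probability at most $\frac1{10}$. The method then succeeds with probability at most $\frac15$ on average over $e_1,\dots,e_N$, and hence for some fixed choice of these vectors. This is a contradiction. So $n>(N-1)b/2$, which is the stated bound.
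\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, in the stated range of parameters, the complexity of $\rho$-private first-order methods is
\[
\tilde\Theta\Big(\frac{G^2\Delta}{\alpha\beta^3}+\frac{G\Delta\sqrt d}{\alpha\beta^2\sqrt\rho}\Big).
\]
The lower bound allows the method to store and process the raw gradients in any way. It does not cover methods that hide their queries, shuffle the samples in secret, or evaluate one sample at several points, as those of \citet{ZTC24} and \citet{KLT24} do.

\section{Conclusion}

We have shown that Frictionless Hamiltonian Descent, once it is given nested Gaussian resets, is a private first-order method for Lipschitz objectives whose rate is optimal up to logarithms in the range of Theorem~\ref{thm:lower}. Conservation of energy controls the progress of the method, and conservation of volume controls the effect of the noise. We do not know whether the logarithmic factors can be removed, for instance by giving the velocities different masses. The optimal rate when $\Delta\gg\alpha G^2/\beta$ is not settled here, and neither is the optimal sample complexity of algorithms that reuse their data and release only the final point.

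\begin{thebibliography}{99}\small

\bibitem[Aras et~al.(2019)]{ALPC19}
E.~Aras, K.-Y. Lee, A.~Pananjady, and T.~A. Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. \emph{ISIT}, 2019.

\bibitem[Arjevani et~al.(2023)]{ACD23}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.

\bibitem[Ball(1997)]{Ball97}
K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem[Barnes et~al.(2020)]{BCO20}
L.~P. Barnes, W.-N. Chen, and A.~\"Ozg\"ur. Fisher information under local differential privacy. \emph{IEEE Journal on Selected Areas in Information Theory}, 1, 2020.

\bibitem[Bun and Steinke(2016)]{BS16}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. \emph{TCC}, 2016.

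\bibitem[Cai et~al.(2023)]{CWZ23}
T.~T. Cai, Y.~Wang, and L.~Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.

\bibitem[Carmon et~al.(2020)]{CDHS20}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.

\bibitem[Ceriotti et~al.(2009)]{CBP09}
M.~Ceriotti, G.~Bussi, and M.~Parrinello. Langevin equation with colored noise for constant-temperature molecular dynamics simulations. \emph{Physical Review Letters}, 102, 2009.

\bibitem[Chan et~al.(2011)]{CSS11}
T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Transactions on Information and System Security}, 14, 2011.

\bibitem[Cutkosky et~al.(2023)]{CMO23}
A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.

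\bibitem[Denisov et~al.(2022)]{DMR22}
S.~Denisov, H.~B. McMahan, K.~Rush, A.~Smith, and A.~Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. \emph{NeurIPS}, 2022.

\bibitem[Diakonikolas and Jordan(2021)]{DJ21}
J.~Diakonikolas and M.~I. Jordan. Generalized momentum-based methods: A Hamiltonian perspective. \emph{SIAM Journal on Optimization}, 31, 2021.

\bibitem[Duane et~al.(1987)]{Duane87}
S.~Duane, A.~D. Kennedy, B.~J. Pendleton, and D.~Roweth. Hybrid Monte Carlo. \emph{Physics Letters B}, 195, 1987.

\bibitem[Dwork et~al.(2010)]{DNPR10}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.

\bibitem[Fu and Wibisono(2025)]{FW25}
Q.~Fu and A.~Wibisono. Hamiltonian descent algorithms for optimization: Accelerated rates via randomized integration time. \emph{NeurIPS}, 2025. arXiv:2505.12553.

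\bibitem[Goldstein(1977)]{Goldstein77}
A.~A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Mathematical Programming}, 13, 1977.

\bibitem[Kairouz et~al.(2021)]{KMS21}
P.~Kairouz, B.~McMahan, S.~Song, O.~Thakkar, A.~Thakurta, and Z.~Xu. Practical and private (deep) learning without sampling or shuffling. \emph{ICML}, 2021.

\bibitem[Kornowski et~al.(2024)]{KLT24}
G.~Kornowski, D.~Liu, and K.~Talwar. Improved sample complexity for private nonsmooth nonconvex optimization. arXiv:2410.05880, 2024.

\bibitem[Lucas et~al.(2019)]{LSZG19}
J.~Lucas, S.~Sun, R.~Zemel, and R.~Grosse. Aggregated momentum: Stability through passive damping. \emph{ICLR}, 2019.

\bibitem[Menart and Nikolov(2025)]{MN25}
M.~Menart and A.~Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.

\bibitem[Mueller and Weissler(1982)]{MW82}
C.~E. Mueller and F.~B. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. \emph{Journal of Functional Analysis}, 48, 1982.

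\bibitem[Neal(2011)]{Neal11}
R.~M. Neal. MCMC using Hamiltonian dynamics. In \emph{Handbook of Markov Chain Monte Carlo}. Chapman \& Hall/CRC, 2011.

\bibitem[Wang(2024)]{Wang24}
J.-K. Wang. Frictionless Hamiltonian descent and coordinate Hamiltonian descent for strongly convex quadratic problems. arXiv preprint, 2024.

\bibitem[Wang et~al.(2026)]{WSF26}
X.~Wang, V.~Srinivasan, Q.~Fu, S.~Mitra, A.~Wilson, and A.~Wibisono. Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time. \emph{COLT}, 2026. arXiv:2606.17260.

\bibitem[Zhang et~al.(2020)]{ZLJSJ20}
J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{ICML}, 2020.

\bibitem[Zhang and Cutkosky(2024)]{ZC24}
Q.~Zhang and A.~Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. \emph{ICML}, 2024.

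\bibitem[Zhang et~al.(2024)]{ZTC24}
Q.~Zhang, H.~Tran, and A.~Cutkosky. Private zeroth-order nonsmooth nonconvex optimization. \emph{ICLR}, 2024. arXiv:2406.19579.

\end{thebibliography}
\end{document}
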